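\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\sg}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ep}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Gaussian fluctuations of the geodesic in the lower tail of\\ Brownian last passage percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Brownian last passage percolation across $n$ lines of length $n$, conditioned on the passage time being at most $\sg n$ for a fixed $\sg<2$. We prove that the geodesic deviates by order $\sqrt n$ from a uniformly chosen member of the family of its finite-$n$ quantile curves. The deviations converge, in the sense of finite-dimensional distributions, to a rescaled and time-changed Brownian motion with an explicit diffusivity. The proof uses a family of exact martingales for the competition interface. The diffusivity comes from an integral transform of a $2\times2$ Lax system, which describes two groups of nonintersecting paths pressed together beyond a tacnode.
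\end{abstract}

\section{Introduction and statement of results}

Let $W_1,\dots,W_n$ be independent standard Brownian motions on $[0,n]$. The \emph{last passage time} from $(y,i)$ to $(y',j)$ is
\begin{equation}
L(y,i;y',j)=\max_{y=x_{i-1}\le x_i\le\dots\le x_j=y'}\ \sum_{r=i}^j\big(W_r(x_r)-W_r(x_{r-1})\big).
\end{equation}
Put $L=L(0,1;n,n)$. The almost surely unique maximizer $(X_0,\dots,X_n)$ for $L$ is the \emph{geodesic}. Typically $L$ is close to $2n$, and the geodesic follows the diagonal with the transversal exponent $2/3$ of the Kardar--Parisi--Zhang class. Throughout the paper we fix $\sg<2$ and work with
\begin{equation}
\PP_\sg=\PP(\,\cdot\mid L\le\sg n).
\end{equation}
The conditioning event has probability exponentially small in $n^2$, and it alters a positive fraction of the environment.

The shape of the geodesic in such a lower tail was posed as an open problem, for the Poisson model, by Deuschel and Zeitouni \cite{DZ}. Basu, Ganguly and Sly \cite{BGS} proved for the Poisson model and a class of lattice models that it does not concentrate around any deterministic curve. The upper tail is much better understood. There the geodesic is straight, and for the directed landscape it has Brownian bridge fluctuations; see \cite{LiuW,GHZ}, and \cite{BCT} for the exponential model. Large deviations at the lower-tail speed have been obtained for the Airy line ensemble in \cite{QR}, but estimates at that speed do not resolve the fluctuations of one path.

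In this paper we determine those fluctuations. Under $\PP_\sg$, once one uniform random variable is given, the transversal exponent is $1/2$ and the limit is Gaussian.

\begin{rem}
A similar picture occurs for Young tableaux. The sliding path in a random square tableau converges to a randomly chosen curve \cite{MS}. Marciniak and \'Sniady \cite{MaS} studied the fluctuations of row insertion and conjectured a Donsker theorem for jeu de taquin paths. We do not use these works.
\end{rem}

\subsection{Two groups of nonintersecting paths}

Let $A_j(y)=L(0,1;y,j)$ and $g_j(y)=\sg n-L(y,j;n,n)$, so that $g_1\le\dots\le g_n$. Cutting the geodesic at a fixed time $y$, or at a fixed level $k$, gives
\begin{equation}\label{cut}
L-\sg n=\max_j\big(A_j(y)-g_j(y)\big)=\max_y\big(A_k(y)-g_{k+1}(y)\big),
\end{equation}
and the second maximum is attained at $X_k$. Let $\F_k$ be generated by $W_{k+1},\dots,W_n$.

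The process $A_k$ has the law of $\la_{\max}(H)$, where $H$ is a $k\times k$ Hermitian Brownian motion with density proportional to $e^{-\Tr H^2/(2y)}$ at time $y$ \cite{Bar,W}. When $k$ is fixed we replace $A_k$ by $\la_{\max}(H)$, with $H$ independent of $\F_k$, and keep the notation $\PP_\sg$. This preserves the joint law of $L$, $X_k$ and $W_{k+1},\dots,W_n$. Likewise $g_{k+1}(y)$ can be represented as $\sg n-\la_{\max}(\tilde H(n-y))$, with $\tilde H$ of size $n-k$.

Under $\PP_\sg$ the eigenvalues of $H(nx)/n$ and of $\sg-\tilde H(n-nx)/n$ form $n$ nonintersecting paths $\la_1(x)<\dots<\la_n(x)$, $0<x<1$. At $\sg=2$ the two groups touch at one point, as in the tacnode model of \cite{FV}. For $\sg<2$ they are pressed together.

Liechty and Wang \cite{LW} wrote the tacnode kernel as an integral transform of a $2\times2$ Lax system, in which time and the asymmetry of the groups enter only through a scalar multiplier. Our starting point is that the same holds here at finite $n$, and that the asymmetry $\ka=k/n$ is the parameter along the geodesic. A single spectral curve therefore describes all $x$ and $\ka$.

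Define $b\in(0,1)$ by $3b-b^{-1}=\sg$, and put $m=(1-b^2)^2/b$. The curve is
\begin{equation}\label{curve}
(xw^2-\la w+\ka)\big((1-x)w^2+(\la-\sg)w+1-\ka\big)=mw .
\end{equation}
Let $w_\pm$ be the roots with $w_+\sim\la/x$ and $w_-\sim-(1-\ka)/\la$ as $\la\to\infty$. We also put
\begin{equation}
\Theta=\sg n-L,\qquad m_n=1/\EE_\sg\Theta,\qquad Q_k(y)=m_n\PP_\sg(X_k>y).
\end{equation}

\begin{prop}\label{shape}
Let $x,\ka\in(0,1)$ and $k/n\to\ka$.

(a) The empirical measure of the $\la_j(x)$ converges in probability to a compactly supported measure with Stieltjes transform $\la/x-w_+-w_-$ near $\infty$. Its density $\rho(\la;x,\ka)$ is jointly continuous. Where $\rho>0$, equation \eqref{curve} has exactly one root $w$ in the upper half-plane, and $\rho=\Im w/\pi$.

(b) For $j\ge1$ put $\rho_j=\Im(w^j)/(\pi j)$ where $\rho>0$, and $\rho_j=0$ elsewhere. Choose $h$ with $\int_{-\infty}^h\rho\,d\la=\ka$, and define
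\begin{equation}\label{pqv}
p(x,\ka)=\frac{\pi^2}3\rho(h)^3,\qquad q(x,\ka)=-\int_{-\infty}^h\rho_2\,d\la,\qquad v(x,\ka)=\int_{-\infty}^h\rho_3\,d\la .
\end{equation}
Then $\partial_xq=-p$, and $X_k/n$ converges in law to the probability density $p/m$ on $(0,1)$. Where $p>0$, write $w=\alpha+i\beta$ and $\vartheta=\arg w$ for the root at $\la=h$. Along the level curves of $q$,
\begin{equation}\label{flow}
\frac{dx}{d\ka}=\frac{3(\beta-\alpha\vartheta)}{\beta^3},\qquad
\frac{dv}{d\ka}=-\frac{(\alpha^2+\beta^2/3)\vartheta-\alpha\beta}\pi<0 .
\end{equation}

(c) If $p(\cdot,\ka)>0$ on a compact interval $J\subset(0,1)$, then uniformly for $y,y'\in nJ$,
\begin{equation}\label{meso}
Q_k(y)-Q_k(y')=\int_y^{y'}p(s/n,\ka)\,ds+o\big(\sqrt n+|y'-y|\big).
\end{equation}
\end{prop}

\subsection{Martingales for the competition interface}

Let $\Phi_y$ be the distribution function of $N(0,y)$. Derivatives of negative order mean repeated integrals from $-\infty$. Integrating \cite[Proposition 8]{W} gives
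\begin{equation}\label{Z}
Z(y,g):=\PP(A_j(y)\le g_j\text{ for all }j)=\det\big[\Phi_y^{(j-i)}(g_j)\big]_{i,j=1}^n,\qquad g_1\le\dots\le g_n .
\end{equation}
For $\theta\ge0$, with $\partial_j=\partial/\partial g_j$ acting on the determinant, define
\begin{equation}
M_r(y)=\Big[\prod_{j\le r}(1+\theta\partial_j)Z\Big](y,g(y)).
\end{equation}
Mixed derivatives of a distribution function are nonnegative, so $0\le M_1\le\dots\le M_n$.

We read time backwards from $n$. A \emph{$k$-stopping time} is a stopping time for the backward increments of $W_{k+1},\dots,W_n$. Given $k<k'<n$ and a $k'$-stopping time $\tau$, put
\begin{equation}\label{xi}
\xi_{k'}=\tau,\qquad \xi_{r-1}=\sup\{y\le\xi_r:g_r(y)=g_{r+1}(y)\},\qquad \xi=\xi_k,
\end{equation}
with $\sup\emptyset=-\infty$. This is a competition interface in the sense of \cite{FP}. The point $\xi$ is a $k$-stopping time and is nondecreasing in $\tau$.

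For an interval $I\subset[0,n]$ of length $\delta$, let $\Delta_I$ be the increment of $H$ over $I$. Let $\phi_I$ be the function which is $0$ to the left of $I$, $1$ to the right, and linear on $I$. With $\zeta$ an independent standard real Gaussian, put
\begin{equation}\label{D}
D_I=\EE_\zeta\det\Big(1+\frac\theta\delta\big(\sqrt\delta\,\zeta-\Delta_I\big)\Big),\qquad \D_I=\EE_\sg[D_I\mid\F_k].
\end{equation}

\begin{prop}\label{mart}
(a) Almost surely $X_{k'}>\tau$ if and only if $X_k>\xi$.

(b) Suppose $y_*\le\tau<n$ for a constant $y_*>0$. There is a random $r\in[k,k']$, equal to $k$ when $\xi\ge y_*$, such that for bounded $f$,
\begin{equation}\label{stop}
\EE[f(\tau)M_{k'}(\tau)]=\EE[f(\tau)M_r(\xi\vee y_*)].
\end{equation}

(c) If $\phi_I\ge\phi_{I'}$, then $\D_I\ge\D_{I'}\ge1$. Further, let $\eta\in(0,n)$ be a $k$-stopping time, and let $f\ge0$ be a bounded function of the increments of $W_{k+1},\dots,W_n$ on $[\eta,n]$. Then
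\begin{equation}\label{sandwich}
\EE[fM_k(\eta)]\le\PP(L\le\sg n)\,\EE_\sg[f\D_I]
\end{equation}
if $f$ vanishes unless $\eta\ge\sup I$. The reverse inequality holds if $f$ vanishes unless $\eta\le\inf I$.
\end{prop}

Part (b) is related in spirit to the determinantal formulas for a second class particle in \cite{CS}.

\subsection{Main results}

At the scale $\theta\asymp n^{-1/2}$, the martingale behaves like the exponential martingale of a Brownian motion.

\begin{prop}\label{asy}
Let $k/n\to\ka\in(0,1)$, let $J$ be as in Proposition \ref{shape}(c), and let $\theta=t/\sqrt n$ with $t>0$ fixed. Let $\delta_n\in[n^{1/4},2n^{1/4})$ be such that $n/\delta_n$ is a power of $2$, and put $I_y=[y,y+\delta_n]$. There are numbers $\mu(y)$ and $c>0$ such that, uniformly in $y\in nJ$ and $s\ge1$,
\begin{equation}\label{conc}
\EE_\sg\big|e^{-\mu(y)}\D_{I_y}-1\big|^2\to0,\qquad
\PP_\sg\big(\D_{I_y}\le e^{\mu(y)-s}\big)\le e^{-c\delta_ns^2}+e^{-cn},
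\end{equation}
the second for large $n$. Moreover
\begin{equation}\label{L1}
e_n(y):=\mu(y)-\theta Q_k(y)+\frac{t^2}2v(y/n,\ka)\quad\text{satisfies}\quad\frac1n\int_{nJ}|e_n(y)|\,dy\to0 .
\end{equation}
\end{prop}

Let $F_k$ be the distribution function of $X_k$ under $\PP_\sg$. It is continuous, because $X_k$ is a one-sided local maximum of some $W_i-W_j$. We call $k\mapsto F_k^{-1}(u)$ a \emph{quantile curve}. Let $\chi(\ka,u)$ be the $u$-quantile of the density $p(\cdot,\ka)/m$, and let $p^*(\ka,u)$, $v^*(\ka,u)$ be the values of $p$, $v$ at $(\chi(\ka,u),\ka)$. By Proposition \ref{shape}, for almost every $u$ we have $p^*(\ka,u)>0$ and $F_k^{-1}(u)/n\to\chi(\ka,u)$.

\begin{theo}\label{main}
Fix $\sg<2$ and $\ka_0,\dots,\ka_l\in(0,1)$. Put $k_i=\lfloor\ka_in\rfloor$ and $U_n=F_{k_0}(X_{k_0})$. Under $\PP_\sg$, as $n\to\infty$,
\begin{equation}\label{CLT}
\Bigg(U_n,\ \bigg(\frac{X_{k_i}-F_{k_i}^{-1}(U_n)}{\sqrt n}\bigg)_{i=1}^l\Bigg)\ \Longrightarrow\
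\Bigg(U,\ \bigg(\frac{\mathsf B\big(v^*(\ka_0,U)-v^*(\ka_i,U)\big)}{p^*(\ka_i,U)}\bigg)_{i=1}^l\Bigg),
\end{equation}
where $U$ is uniform on $(0,1)$ and $\mathsf B$ is an independent two-sided standard Brownian motion. The limit is nondegenerate: if $\ka<\ka'$, then $v^*(\ka,U)>v^*(\ka',U)$ almost surely.
\end{theo}

Since $p=\beta^3/(3\pi)$, formula \eqref{flow} shows that the limiting variance accumulated per line is
\begin{equation}
\frac{9\pi}{\beta^6}\Big(\big(\alpha^2+\tfrac13\beta^2\big)\vartheta-\alpha\beta\Big).
\end{equation}

\subsection{Outlook}

We do not prove tightness in the uniform topology, nor that $F_k^{-1}$ can be replaced by $n\chi$ in \eqref{CLT}. The constants in our estimates depend on $\sg$, so the tacnode window $\sg\uparrow2$ is not covered. We expect the whole family of interfaces to converge locally to the Brownian web.

\subsection*{Organization of the paper}

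Section \ref{s2} contains the exact identities of Proposition \ref{mart}. Sections \ref{s3} and \ref{s4} prove Propositions \ref{shape} and \ref{asy}. These are combined in Section \ref{s5} to give Theorem \ref{main}. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{The proof of Proposition \ref{mart}}\label{s2}

\subsection{Proof of parts (a) and (b)}

The geodesic leaves line $r$ at the first $y\ge X_{r-1}$ with $g_r(y)=g_{r+1}(y)$. Hence $X_r>\xi_r$ if and only if $X_{r-1}>\xi_{r-1}$, and (a) follows by induction.

In backward time, $g_j$ is a Brownian motion pushed downwards when $g_j=g_{j+1}$, and the driving motions are independent. The function $Z_r=\prod_{j\le r}(1+\theta\partial_j)Z$ solves $\partial_yZ_r=\frac12\sum_j\partial_j^2Z_r$. It is the determinant \eqref{Z} with $1+\theta\partial$ applied to the first $r$ columns.

If $j\ne r$, the derivative of column $j$ equals column $j+1$ when $g_j=g_{j+1}$, so $\partial_jZ_r=0$ there. By It\^o's formula, $M_r$ is a local martingale until $g_r=g_{r+1}$. At that moment $Z_r-Z_{r-1}=\theta\partial_rZ_{r-1}=0$ by the same column identity.

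Thus the process equal to $M_r$ on $[\xi_{r-1},\xi_r]$ is a continuous local martingale. For $y\ge y_*$ the derivatives of $Z$ grow polynomially in $g$, so it is a martingale. Optional stopping gives \eqref{stop}.

\subsection{Proof of part (c)}

Condition on $\F_k$ and write $\gamma=g_{k+1}$. For a finite set $T=\{y_i\}\subset(0,n]$ and a function $\phi\ge0$, put
\[
\mathcal M^T(\phi)=\det(1+\theta\partial_S)\,\PP\big(H(y_i)<\gamma(y_i)+\phi(y_i)S\text{ for all }i\mid\F_k\big)\Big|_{S=0}.
\]
Here $S$ is Hermitian, the inequalities are between matrices, and the matrix derivative is normalized by $\partial_S\Tr(SX)=X$.

\paragraph{Monotonicity.}
The Cayley identity \cite{CSS} states that a minor of order $j$ of $\partial_X$, applied to $(\det X)^s$, gives $s(s+1)\cdots(s+j-1)(\det X)^s$ times the same minor of $X^{-1}$. The numerical factor is the $j$-th moment of a Gamma variable of shape $s$. So for positive definite $X_i$ and independent such variables $\Gamma_i$,
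\begin{equation}\label{cayley}
\det\Big(1+\theta\sum_i\phi(y_i)\partial_{X_i}\Big)\prod_i(\det X_i)^s
=\prod_i(\det X_i)^s\ \EE\det\Big(1+\theta\sum_i\phi(y_i)\Gamma_iX_i^{-1}\Big).
\end{equation}
Extend the powers by zero outside the positive cone. For large $s$, \eqref{cayley} then holds for tempered distributions. Its right side is $\prod_i(\det X_i)^{s-1}$ times a polynomial, so it is locally integrable and analytic for $\operatorname{Re}s>0$. The identity therefore holds for all $s>0$.

For such $s$ the right side is nondecreasing in $\phi$. Integrate against the Gaussian density of $X_i=\gamma(y_i)-H(y_i)$ and let $s\downarrow0$. We conclude that $\mathcal M^T(\phi)$ is nondecreasing in $\phi$.

\paragraph{The case $\phi=\phi_I$.}
By the Cameron--Martin formula, the dependence on $S$ is through the density $\exp(-\Tr(S\Delta_I)/\delta-\Tr S^2/(2\delta))$. Applying $\det(1+\theta\partial_S)$ at $0$ gives $\EE_G\det(1+\theta(iG-\Delta_I)/\delta)$, where $G$ is an independent copy of $H(\delta)$. This equals $D_I$, because $\Tr\partial^2$ and $-(\Tr\partial)^2$ act in the same way on the determinant. As $T$ increases to a dense set,
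\begin{equation}\label{ramp}
\mathcal M^T(\phi_I)\to\EE[D_I;L\le\sg n\mid\F_k]=\D_I\,\PP(L\le\sg n\mid\F_k).
\end{equation}
Comparison with $\phi_{I'}$ and with $\phi=0$ proves the first assertion.

\paragraph{The case of a sharp cut.}
By the strong Markov property we may fix $\eta=y$ and the increments of $W_{k+1},\dots,W_n$ on $[y,n]$. Take $\phi=1_{(y,n]}$ and $T=T_-\cup T_+$, with $T_-\subset(0,y)$ and $n\in T_+\subset(y,n]$. In view of monotonicity and \eqref{ramp}, it suffices to show that the mean of $\mathcal M^T(\phi)$ tends to the mean of $M_k(y)$.

Let $\psi$ be the density of $H(y)$ on the event that the constraints on $T_-$ hold. Let $\psi_+(X)$ be the probability of the constraints on $T_+$ given $H(y)=X$. Then
\[
\mathcal M^T(\phi)=\int\big[\det(1+\theta\partial)\psi\big](X)\,\psi_+(X)\,dX .
\]
For a unitarily invariant Schwartz function $\psi$, let $\mathcal T\psi(g)$ be its integral over the matrices whose $j\times j$ corners have top eigenvalue at most $g_j$ for all $j\le k$. The corner eigenvalues form a uniform Gelfand--Tsetlin pattern given the spectrum \cite{Bar}. Integrating over this pattern gives, for $g_1<\dots<g_k$,
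\[
\mathcal T\psi=c_k\prod_{j\le k}\partial_j^{-(k-j+1)}(\mathcal V\psi),
\]
where $\mathcal V$ is the Vandermonde determinant and $\psi$ is restricted to diagonal matrices. Harish-Chandra's radial formula \cite{HC} reads $\mathcal V\det(1+\theta\partial)\psi=\prod_j(1+\theta\partial_j)(\mathcal V\psi)$. Hence $\mathcal T$ intertwines $\det(1+\theta\partial)$ with $\prod_{j\le k}(1+\theta\partial_j)$.

By \cite[Section 4]{W}, $A_k$ is the top path of a Dyson Brownian motion such that, given this motion up to time $y$, the vector $(A_j(y))_{j\le k}$ is the edge of a uniform pattern. The constraints on $T_+$ say that $A_j(y)\le\hat g_j$ for $j\le k$, where
\[
\hat g_j=\min_{y'\in T_+}\big(\gamma(y')-L(y,j;y',k)\big)
\]
is independent of the past. Therefore
\begin{gather*}
\mathcal M^T(\phi)=\EE_{\hat g}\Big[\prod_{j\le k}(1+\theta\partial_j)\mathcal T\psi\Big](\hat g),\\
\mathcal T\psi(g)=\PP\big(A_k\le\gamma\text{ on }T_-,\ A_j(y)\le g_j\text{ for }j\le k\mid\F_k\big).
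\end{gather*}

First let $T_-$ become dense. The mixed derivatives $\partial_K=\prod_{j\in K}\partial_j$ of $\mathcal T\psi$ are densities on decreasing events, so they converge monotonically almost everywhere. This suffices, since $\hat g$ has a density \cite[Proposition 8]{W}. Average also over $W_{k+1},\dots,W_n$ on $[0,y]$. The probability becomes $Z(y,\bar g)$, where $\bar g_j=g_j\wedge g_{k+1}(y)$ for $j\le k$ and $\bar g_j=g_j(y)$ for $j>k$.

Its mixed derivative is $(\partial_KZ)(y,\bar g)$ almost everywhere. Indeed, for $j=\max K$, both vanish when $g_j>g_{k+1}(y)$, by the column identity. This is a continuous function of polynomial growth. Now let $T_+$ become dense. Then $\hat g_j\downarrow g_j(y)$, and the limit is the mean of $M_k(y)$. \qed

\medskip
The same intertwining gives a rough bound for later use.

\begin{lem}\label{crude}
Fix $\ep,t>0$. If $\theta=t/\sqrt n$ and $y\ge\ep n$, then $M_n(y)\le e^{C\sqrt n}Z(y,g(y))+e^{-n^2}\PP(L\le\sg n)$.
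\end{lem}

\begin{proof}
Apply the intertwining with $k=n$ to the density of $H(y)$. It shows that $M_n(y)$ is the integral of $D_{[0,y]}$ over an event of probability $Z(y,g(y))$. By \eqref{D}, $|D_{[0,y]}|\le C\exp(C\|H(y)\|_{\rm HS}/n)$. This is at most $e^{CR\sqrt n}$ when $\|H(y)\|_{\rm HS}\le Rn^{3/2}$, and the complement contributes at most $e^{-cR^2n^2}$ for large $R$. Since $\PP(L\le\sg n)\ge e^{-Cn^2}$, the lemma follows.
\end{proof}

\section{Proof of Proposition \ref{shape}}\label{s3}

After some preliminary estimates, the proof has four steps: the moments, the density, the total mass, and the scale $\sqrt n$.

\subsection{Preliminary estimates}

The event $L\le\sg n$ is convex in the underlying Gaussian processes. By Pr\'ekopa's theorem, a linear image of them which is standard Gaussian under $\PP$ has, under $\PP_\sg$, a log-concave density with respect to its Gaussian law. By the Bakry--\'Emery criterion \cite{BE} it satisfies the Gaussian Poincar\'e inequality, and
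\begin{equation}\label{GC}
\EE_\sg e^{f-\EE_\sg f}\le e^{\operatorname{Lip}(f)^2/2}.
\end{equation}

Also $\log\PP(L\le\sg n)$ is concave in $\sg$. Divided by $n^2$, it converges to the hard wall free energy of the GUE \cite{BDG,DM}, whose derivative is $m$. By concavity the derivatives converge. Hence $mn\Theta$ converges with all moments to a unit exponential variable, and $m_n\sim mn$. (The scale $1/n$ of the overshoot appears in \cite{BGS}.)

Let $e$ be the unit top eigenvector of $H(X_k)$. By \eqref{cut}, the derivative of $L$ in the direction of a matrix path $\Psi$ is $e^*\Psi(X_k)e$. Gaussian integration by parts for $(\sg n-L)_+$, with $\Psi=\phi_I$ times the identity, gives
\begin{equation}\label{ibp}
\EE_\sg[\phi_I(X_k)\mid\F_k]=-\EE_\sg[\Theta\Tr\Delta_I/\delta\mid\F_k].
\end{equation}
By \eqref{GC}, $\Tr\Delta_I/\delta$ has sub-Gaussian fluctuations of size $\sqrt{n/\delta}$. Thus
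\begin{equation}\label{qI}
q_I:=-\EE_\sg\Tr\Delta_I/\delta=m_n\EE_\sg\phi_I(X_k)+O\big(\sqrt{n/\delta}\big).
\end{equation}
By unitary invariance $\EE_\sg\Delta_I$ is a scalar matrix, of size $O(\sqrt{\delta n})$ by \eqref{qI}. Applying \eqref{GC} on a net of the unit sphere, we find a constant $R$ such that
\begin{equation}\label{norm}
\PP_\sg\big(\|\Delta_I\|>r\sqrt{\delta n}\big)\le e^{-cnr^2},\qquad r\ge R .
\end{equation}
Dyadic chaining gives the same bound for the oscillation of $H$ on $I$. By symmetry these bounds hold for $\tilde H$.

\subsection{Step 1: The Lax system and the moments}

Use the Karlin--McGregor formula, and integrate the free endpoints against their Vandermonde weights. The density of $(\la_j(x))$ is then proportional to $\det[f_i(\la_j)]\det[\tilde f_i(\la_j)]$, where $0\le i<n$ and
\[
f_i(\la)=\int z^{i+k-n}e^{n(xz^2/2+\la z)}dz,\qquad
\tilde f_i(\la)=\int z^{i-k}e^{n((1-x)z^2/2+(\sg-\la)z)}dz .
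\]
All $z$-integrals are over $\operatorname{Re}z=1$. The Gram matrix is a multiple of the Hankel matrix of
\[
\omega(z)=z^{-n}e^{n(z^2/2+\sg z)},
\]
which depends on neither $x$ nor $k$. By \eqref{Z}, its determinant is $\PP(L\le\sg n)$ times a nonzero constant independent of $\sg$.

Multiplication of $f_i$ by $\la$ acts on $z^i$ as $\mathsf H=\ell(z)-n^{-1}\partial_z$, where $\ell=-xz+(1-k/n)/z$. Let $\mathsf K$ be the $\omega$-orthogonal projection of Laurent polynomials onto polynomials of degree less than $n$. Then
\begin{equation}
\EE_\sg\sum_j\la_j(x)^r=\Tr(\mathsf K\mathsf H^r).
\end{equation}

Let $P$ be the monic orthogonal polynomial of degree $n$. Let $\tilde P$ have degree less than $n$ and satisfy $\int\tilde Pz^j\omega\,dz=\delta_{j,n-1}$ for $0\le j<n$. As in \cite{FIK}, put
\[
Y=\begin{pmatrix}P&\mathcal CP\\ \tilde P&\mathcal C\tilde P\end{pmatrix},\qquad
\mathcal Cf(z)=\int\frac{f(s)\omega(s)}{z-s}\,ds,\qquad \Pi=Y\begin{pmatrix}1&0\\0&0\end{pmatrix}Y^{-1}.
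\]
We have $\det Y=1$, and $Y\operatorname{diag}(1,\omega^{-1})$ has a constant jump. So it solves a system $n^{-1}\partial_z\Psi=\A\Psi$, and expansion at $0$ and $\infty$ gives
\[
\A=\begin{pmatrix}0&-d\\ \tilde d&-z-\sg\end{pmatrix}+\frac{\A_1}z,\qquad
\A_1=1-\Pi(0)=\begin{pmatrix}1+d\tilde d&a\\ \tilde a&-d\tilde d\end{pmatrix}.
\]
Here $d=\int P^2\omega\,dz$, and $\tilde d$ is the coefficient of $z^{n-1}$ in $\tilde P$.

Write $\hat m=n^{-2}\partial_\sg\log\PP(L\le\sg n)$, so that $\hat m\to m$. The standard formulas for Hankel determinants give $P=z^n-n\hat mz^{n-1}+\cdots$ and $d\tilde d=\partial_\sg\hat m$. The latter lies in $[-1,0]$, since $\log\PP(L\le\sg n)$ is concave and becomes convex on adding $n^2\sg^2/2$.

The function $P'/(nP)=z^{-1}+\hat mz^{-2}+\cdots$ satisfies the characteristic equation of $\A$ up to the error $-n^{-1}\A_{12}(\tilde P/P)'=O(z^{-2})$. As $\det\A_1=0$, that equation is
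\begin{equation}\label{eta}
\eta^2+(z+\sg-z^{-1})\eta=1+(\sg+\hat m)/z .
\end{equation}
It follows that $a\tilde a$ and $d\tilde a-a\tilde d$ are bounded. So is the product of $d\tilde a$ and $a\tilde d$, and hence each of them. After a constant diagonal conjugation the coefficients of $\A$ are bounded, and along subsequences they converge.

The equations $\Pi^2=\Pi$ and $n^{-1}\Pi'=[\A,\Pi]$ determine the expansions of $\Pi$ at $0$ and $\infty$ recursively, from the leading terms $1-\A_1$ and $\operatorname{diag}(1,0)$. At order $j$ the only divisions are by $1\pm j/n$. So these expansions converge coefficientwise to projections commuting with the limit of $\A$. At each of the two points, the limit projects onto the eigenvalue $\eta$ which is bounded there.

Let $\mathcal R$ be the coefficient of $z^{-1}$ at $\infty$ minus that at $0$. For a Laurent polynomial $f$ we have $\int fP\omega\,dz=\mathcal R[f\,\mathcal CP]$, and similarly for $\tilde P$. The Christoffel--Darboux formula gives
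\[
\frac1n\Tr\big(\mathsf Kz^i(\partial_z/n)^j\big)
=\frac{\mathcal R\big[z^i(P^{(j+1)}\mathcal C\tilde P-\tilde P^{(j+1)}\mathcal CP)\big]}{(j+1)n^{j+1}}
=\frac{\mathcal R[z^i\Tr(\A^{j+1}\Pi)]}{j+1}+O(n^{-1})\to\frac{\mathcal R[z^i\eta^{j+1}]}{j+1}.
\]
Thus the $r$-th mean moment tends to $-\mathcal R[(\ell-\eta)^{r+1}]/(r+1)$.

The substitution $\la=\ell-\eta$, $w=-z$ turns the limit of \eqref{eta} into \eqref{curve}. The two branches of $\eta$ become $w_-$ and $w_+$. By Lagrange inversion, the limiting moment is the coefficient of $\la^{-r-1}$ in $-w_--w_+$. This identifies a compactly supported limit of the mean empirical measure, and \eqref{GC} gives convergence in probability.

\subsection{Step 2: The density}

At $w=b$ the two factors on the left of \eqref{curve} have sum $2(1-b^2)$. For real $\la$ their product is therefore at most $(1-b^2)^2=mb$. The left side exceeds the right at $w=0$ and for large $w$. So there are two positive roots, counted with multiplicity, and at most one non-real pair.

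Continue the unordered pair $\{w_+,w_-\}$ into $\Im\la>0$. Its sum is single-valued, by Step 1. Two distinct pairs of roots with identically equal sums would be complementary, which the expansions at $\infty$ exclude. So the pair is single-valued. Since the roots are continuous in $(\la,x,\ka)$, it extends continuously to real $\la$. There it is either invariant under conjugation, or consists of $w$ and a positive root. Stieltjes inversion proves (a).

The curve depends on $(\la,x,\ka)$ only through $\la-xw-\ka/w$. Hence $\partial_xw=-w\partial_\la w$, which is the complex Burgers equation of \cite{Mat}, and $\partial_\ka w=-\partial_\la w/w$. Apply these to symmetric functions of $w_\pm$ and take imaginary parts of boundary values. For $N_j(\la)=\int_{-\infty}^\la\rho_j$ we obtain
\begin{equation}\label{cons}
\partial_xN_j=-\rho_{j+1},\qquad\partial_\ka N_j=-\rho_{j-1},\qquad j\ge1,
\end{equation}
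where $\pi\rho_0=\arg(-w_+w_-)$ is the branch vanishing near $\infty$.

In the construction of \cite{W}, consecutive levels interlace within each group. So raising $k$ by one changes the number of paths below a given height by at most one, and $|\rho_0|\le1$. Where $\rho>0$ this forces $\rho_0=\pi^{-1}\arg w-1$.

Suppose $p>0$. Differentiating $N_1(h)=\ka$ gives $dh=\alpha\,dx+(\vartheta/\beta)\,d\ka$. Then \eqref{cons} yields
\[
\pi\,dq=-\tfrac13\beta^3dx+(\beta-\alpha\vartheta)\,d\ka,\qquad
\pi\,dv=\tfrac23\alpha\beta^3dx+\big((\alpha^2-\tfrac13\beta^2)\vartheta-\alpha\beta\big)d\ka .
\]
This gives \eqref{flow}. The sign is clear for $\alpha\le0$, and for $\alpha>0$ it follows from $\arctan s>3s/(3+s^2)$, $s>0$. If instead $p=0$, then \eqref{cons} and $|\rho_2|\le C\rho$ give $\partial_xq=0$. Thus $\partial_xq=-p$ everywhere.

Put $S_j(x)=\int_{-\infty}^h\la^j\rho\,d\la$. We have $S_1=\max_\la(\ka\la-\int_{-\infty}^\la N_1)$, and \eqref{cons} gives
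\begin{equation}\label{S12}
S_1'=-q,\qquad\text{and}\qquad \tfrac12S_2''=v+hp\quad\text{where }p>0 .
\end{equation}
By (a), $n^{-j-1}\EE_\sg\Tr H(nx)^j\to S_j(x)$. So \eqref{qI}, for intervals of length $\ep n$, shows that $\PP_\sg(X_k>nx)\to q(x,\ka)/m$.

\subsection{Step 3: The total mass}

To finish (b) we must exclude atoms at $0$ and $1$. Since $X_k$ and $n-X_{n-k}$ have the same law, it suffices to show that $q=m$ for small $x$.

Let $x$ be small and let $\la$ be real, in a small fixed neighbourhood of $0$. By Rouch\'e's theorem exactly two roots of \eqref{curve} stay bounded, and they are positive by the sign argument in Step 2. The other two are large and solve
\[
\la=\la(w)=xw+\ka w^{-1}-mw^{-2}+O(w^{-3}).
\]
Rescaling $w$ by $x^{-1/2}$ shows that they are non-real on one interval, of length $O(\sqrt x)$. As $\la$ runs over it, they trace a closed curve around the origin.

By \eqref{norm}, $\rho$ has positive mass near $0$. So by continuity $\rho=\Im w/\pi$ on this whole interval. By residues, the integral of $\rho_j$ over it is the coefficient of $w^{-j}$ in $\la(w)$. This is $\ka$ for $j=1$ and $-m$ for $j=2$. Hence $q=m$.

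\subsection{Step 4: The scale $\sqrt n$}

Enlarge $J$ slightly. We construct functions $\Sigma_n$, bounded in $C^3(J)$, such that uniformly on $J$,
\begin{equation}\label{smooth}
\EE_\sg\sum_{j\le k}\la_j(x)=n\Sigma_n(x)+o(1).
\end{equation}
Then $\Sigma_n\to S_1$, so $\Sigma_n''\to p$ uniformly. Apply \eqref{qI} to the intervals of length $\ep\sqrt n$ on either side of $y$, and let $\ep\to0$ slowly. Since $Q_k$ is monotone, we get $Q_k(y)=-n\Sigma_n'(y/n)+o(\sqrt n)$, which implies (c).

Given their endpoints, the $n$ paths are nonintersecting Brownian bridges. They are therefore the eigenvalues of $X(x)=B(x)+\Gamma(x)$, where $B$ is a random affine function of $x$ and $\Gamma$ is an independent Hermitian Brownian bridge of variance $s/n$, $s=x(1-x)$.

Condition on $B$, and write $\tr=n^{-1}\Tr$. Let $\nu$ be the free convolution of the spectral law of $B(x)$ with the semicircle law of variance $s$. Its Stieltjes transform solves \cite{P}
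\begin{equation}\label{pastur}
G(z)=\tr(\Omega-B)^{-1},\qquad\Omega=z-sG(z).
\end{equation}
By \eqref{norm}, \eqref{GC} and (a), outside an event of probability $O(n^{-4})$, $\|B\|$ is bounded on $[0,1]$ and $\nu$ is within $o(1)$ of $\rho\,d\la$ in the weak topology, uniformly on $J$. The exceptional event contributes $o(1)$ to \eqref{smooth}, and we discard it. The densities of such convolutions are uniformly H\"older continuous \cite{Bi}, so the density of $\nu$ is bounded below near $h$.

Let $z=\la+i\eta$ with $\la$ near $h$ and $\eta>0$. Then $\Im\Omega\ge c$ and $s\tr|\Omega-B|^{-2}\le1$. Hence
\[
\operatorname{Re}\big(1-s\tr(\Omega-B)^{-2}\big)\ge2s(\Im\Omega)^2\tr|\Omega-B|^{-4},
\]
and the left side is bounded below; for large $\eta$ it is close to $1$. Thus \eqref{pastur} is stable, and $G$ has bounded derivatives in $(x,\la)$ up to the real axis. By the identity
\begin{equation}\label{abs}
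\int|\la-\la'|\,\nu(d\la')=\frac2\pi\int_0^\infty\big(1+\eta\Im G(\la+i\eta)\big)\,d\eta,
\end{equation}
the same holds for $\mathcal J(\la)=\int(\la-\la')_+\nu(d\la')$. So $\Sigma^B(x)=\max_\la(k\la/n-\mathcal J(\la))$ is bounded in $C^3$. Denote the maximizer by $\la_*$.

Let $\hat G$ be the mean of $\tr(z-X)^{-1}$ given $B$, and put $\hat\Omega=z-s\hat G$. Integration by parts shows that $\hat G$ solves \eqref{pastur} with the error
\[
s\operatorname{Cov}\big(\tr(z-X)^{-1},\ \tr(\hat\Omega-B)^{-1}(z-X)^{-1}\big).
\]
By the Poincar\'e inequality this is at most $C|\Im\hat G|/(n^2\eta^3\Im\hat\Omega)$. Stability and continuity in $\eta$ give $\hat G-G=O(n^{-2}\eta^{-3})$ for $\eta\ge\eta_0=n^{-3/5}$. For smaller $\eta$ use that $\eta|\Im\hat G|$ is increasing. Then \eqref{abs} yields
\[
\EE[\Tr(\la-X)_+\mid B]=n\mathcal J(\la)+O(n^{-1/5}).
\]

Let $N(\la)$ count the eigenvalues below $\la$. It lies between the two difference quotients of $\Tr(\la-X)_+$ with step $\eta_0$, whose variances are $O(1/\eta_0)$. So $N(\la)=n\mathcal J'(\la)+O(n^{2/5})$ in $L^2$. This locates the median of $\la_k$ within $O(\eta_0)$ of $\la_*$, and then $\la_k-\la_*=O(n^{-1/2})$ in $L^2$ by Gaussian concentration. Finally,
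\[
0\le\sum_{j\le k}\la_j-\big(k\la_*-\Tr(\la_*-X)_+\big)\le|\la_k-\la_*|\,|N(\la_*)-k|,
\]
and the right side has mean $O(n^{-1/10})$. Averaging $\Sigma^B$ over the retained $B$ proves \eqref{smooth}. \qed

\section{Proof of Proposition \ref{asy}}\label{s4}

We approximate $\log D_I$ by an analytic function of $\theta$. Its Taylor coefficients can be controlled directly when $I$ has macroscopic length. The monotonicity in Proposition \ref{mart}(c) transfers this control to length $\delta_n$, one scale at a time.

\subsection{Step 1: An analytic approximation}

Let $|I|=\delta$, $\Xi=-\Delta_I/\sqrt{\delta n}$ and $a=\theta\sqrt{n/\delta}$. Then $D_I=\EE_\zeta\det(1+a(\Xi+\zeta/\sqrt n))$. Define $\Xi^\circ$ by truncating the eigenvalues of $\Xi$ to $[-R,R]$. Define $D_I^\circ$ by using $\Xi^\circ$ and truncating $\zeta/\sqrt n$ in the same way.

Let $0\le a\le a_0$, where $a_0$ is a small constant. By \eqref{norm},
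\begin{equation}\label{trunc}
\|D_I-D_I^\circ\|_{L^2(\PP_\sg)}\le e^{-cn}\min(1,\inf D_I^\circ).
\end{equation}
For $|s|\le R$ the function $\Tr\log(1+a(\Xi^\circ+s))$ is $2a$-Lipschitz in $\Delta_I/\sqrt\delta$, and so is $\log D_I^\circ$.

Take $\mu(y)=\EE_\sg\log D^\circ_{I_y}$, for which $a=t/\sqrt{\delta_n}$. The first part of \eqref{conc} follows from \eqref{GC} and \eqref{trunc}. Since $\D_I\ge1$, Jensen's inequality and \eqref{trunc} give $\D_I\ge\frac12\exp\EE_\sg[\log D_I^\circ\mid\F_k]$ outside an event of probability $e^{-cn}$. The second part follows from \eqref{GC}.

For general $I$, let $\Lambda_I(\theta)$ be the value of
\[
-\tfrac12ns^2+\EE_\sg\Tr\log\big(1+a(\Xi^\circ+s)\big)
\]
at its critical point $s=O(a)$. By the implicit function theorem, $\Lambda_I$ is analytic for $|\theta|\le r_\delta:=a_0\sqrt{\delta/n}$, and $|\Lambda_I|\le Cn|a|$ there. The second $s$-derivative is $-n(1+O(a^2))$. So \eqref{GC}, integration over $\zeta$ and \eqref{trunc} show that, for real $0\le\theta\le r_\delta$,
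\begin{equation}\label{Lam}
\log\EE_\sg D_I\quad\text{and}\quad\EE_\sg\log D_I^\circ\quad\text{both equal}\quad\Lambda_I(\theta)+O(a^2+e^{-cn}).
\end{equation}
Up to exponentially small errors in the first two coefficients, the Taylor expansion is
\begin{equation}\label{taylor}
\Lambda_I(\theta)=\theta q_I-\tfrac12\theta^2v_I+R_I(\theta),\qquad v_I=\frac{\EE_\sg\Tr\Delta_I^2-\delta k^2}{\delta^2},\qquad|R_I|\le Cn|a|^3 .
\end{equation}

\subsection{Step 2: Comparison of scales}

Write $\|\cdot\|_1$ for the norm of $L^1(nJ,dy/n)$. Let $\ep$ be a small negative power of $2$, and let $\delta_n\le\delta\le\ep n$. Take $I=[y,y+\delta]$, and let $I'$ be either $[y,y+2\delta]$ or $[y-\delta,y]$.

For $0\le\theta\le r_\delta$, the function $\ell(y)=\log\EE_\sg D_{[y,y+\delta]}$ is nonnegative and nonincreasing by Proposition \ref{mart}(c). Comparison with the interval $[0,\frac n2\inf J]$ and \eqref{Lam} give $\ell\le C\theta n$ near $nJ$, up to an exponentially small error. Both $\log\EE_\sg D_I$ and $\log\EE_\sg D_{I'}$ lie between $\ell(y+2\delta)$ and $\ell(y-3\delta)$. Integrating in $y$, we get
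\[
\|\Lambda_I(\theta)-\Lambda_{I'}(\theta)\|_1\le C(1+\theta\delta)\le CE_\delta,\qquad E_\delta=1+\delta^{3/2}n^{-1/2}.
\]
On the complex disc $|\theta|\le r_\delta$ the same norm is at most $Cn$, and its logarithm is subharmonic.

In the disc slit along $[0,r_\delta)$, the harmonic measure of the circle seen from $\theta$ is at most $C\sqrt{|\theta|/r_\delta}$. Put $\mathcal L=\log(en/\delta)$, and note that $n/E_\delta\le(n/\delta)^{3/2}$. By the two-constants theorem, the bound $CE_\delta$ holds for all complex $|\theta|\le r_\delta/\mathcal L^2$. Cauchy's estimates now give, at $\theta=t/\sqrt n$,
\begin{equation}\label{scales}
\frac1n\|v_I-v_{I'}\|_1\le C\mathcal L^4\Big(\frac1\delta+\sqrt{\frac\delta n}\Big),\qquad
\|R_I-R_{I'}\|_1\le C\mathcal L^6\big(\delta^{-3/2}+n^{-1/2}\big).
\end{equation}

Sum over the dyadic scales from $\delta_n$ to $\ep n$. At the top scale $R_I\to0$ by \eqref{taylor}. Hence
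\begin{equation}\label{top}
\|R_{I_y}\|_1\to0,\qquad
\limsup_{n\to\infty}\frac1n\Big\|v_{I_y}-\frac{v_{I_+}+v_{I_-}}2\Big\|_1\le C\sqrt\ep\,\log^4(1/\ep),
\end{equation}
where $I_+=[y,y+\ep n]$ and $I_-=[y-\ep n,y]$.

\subsection{Step 3: The second coefficient}

Let $\delta=\ep n$, $y=nx$ and $\Delta=\Delta_{I_+}-\Delta_{I_-}$. Expanding the squares gives
\begin{equation}\label{virial}
\EE_\sg\Tr\big(H(y+\delta)^2+H(y-\delta)^2-2H(y)^2\big)=\delta^2(v_{I_+}+v_{I_-})+2\delta\,\EE_\sg\Upsilon,
\end{equation}
where $\Upsilon=\Tr(H(y)\Delta)/\delta+k^2$. Let $\psi=\phi_{I_-}-\phi_{I_+}$ be the tent function. Integration by parts as in \eqref{ibp}, now with $\Psi=\psi(\cdot)H(y)$, gives
\[
\EE_\sg[\Theta\Upsilon]=\EE_\sg\big[\psi(X_k)\,e^*H(y)e\big].
\]
For fixed $\ep$ the standard deviation of $\Upsilon$ is $O(n)$, by the Poincar\'e inequality.

On $\{\psi(X_k)>0\}$, the number $e^*H(y)e$ differs from $\la_{\max}(H(y))$ by at most twice the oscillation of $H$ on $I_-\cup I_+$. That oscillation is $O(n\sqrt\ep)$ by \eqref{norm}. Also $\la_{\max}(H(y))/n\to h$ in probability, because $\rho(h)>0$. By Proposition \ref{shape}(b),
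\[
\EE_\sg\Upsilon=n^2\ep\,\big(hp+o(1)\big)
\]
as $n\to\infty$ and then $\ep\to0$. The left side of \eqref{virial} is $n^3\ep^2(S_2''(x)+o(1))$. By \eqref{S12}, $(v_{I_+}+v_{I_-})/(2n)\to v(x,\ka)$ in this double limit. The errors in $\ep$ are uniform on $J$, and $v_{I_\pm}/n$ is bounded for fixed $\ep$, so the convergence holds in $\|\cdot\|_1$.

Together with \eqref{top}, this shows that $\|v_{I_y}/n-v\|_1\to0$. Finally $\theta q_{I_y}=\theta Q_k(y)+o(1)$ by \eqref{qI} and \eqref{meso}. Now \eqref{Lam} and \eqref{taylor} give \eqref{L1}. \qed

\section{Proof of Theorem \ref{main}}\label{s5}

Relabel the distinct levels, including $\ka_0$, as $\ka_1>\dots>\ka_l$. Fix a compact interval $\mathcal U\subset(0,1)$ such that, for every $i$, $\chi(\ka_i,\mathcal U)$ lies in the interior of a compact interval $J_i$ on which $p(\cdot,\ka_i)>0$. The interiors of such $\mathcal U$ cover almost all of $(0,1)$. It suffices to prove convergence along a subsequence of any given subsequence.

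\subsection{Choice of the quantile}

For $u\in\mathcal U$ put $c_i=F_{k_i}^{-1}(u)$, $p_i=p^*(\ka_i,u)$ and $v_i=v^*(\ka_i,u)$. Then $Q_{k_i}(c_i)=m_n(1-u)$ for every $i$. By \eqref{meso},
\begin{equation}\label{si}
s_i(y):=\frac{Q_{k_i}(y)-m_n(1-u)}{\sqrt n}=p_i\frac{c_i-y}{\sqrt n}+o(1)\qquad\text{if }y-c_i=O(\sqrt n).
\end{equation}

Consider the maximal function $\sup_{r\ge\sqrt n}r^{-1}\int_{[c_i-r,c_i+r]\cap nJ_i}|e_n|$ of the error in \eqref{L1}. It changes by at most a factor $2$ when $c_i$ moves by $\sqrt n$. An interval of length $\sqrt n$ in $nJ_i$ has $F_{k_i}$-measure $O(n^{-1/2})$. So by the Hardy--Littlewood inequality the maximal function tends to $0$ in measure on $\mathcal U$.

Pass to a subsequence along which it tends to $0$ for almost every $u$, all $i$ and all rational $t>0$. Fix such a $u$. For each $i$ and $t$ there is then a set of \emph{good} points, on which $e_n\to0$ uniformly. It is $o(r)$-dense in $[c_i-r,c_i+r]\cap nJ_i$, uniformly in $r\ge\sqrt n$. At good points,
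\begin{equation}\label{good}
\mu(y)=\log\mathcal N_i+ts_i(y)+O(1),\qquad\mathcal N_i=\exp\big(\theta m_n(1-u)-t^2v_i/2\big),
\end{equation}
and the error is $o(1)$ if $y-c_i=O(\sqrt n)$.

\subsection{Fluctuations of the interface}

\begin{lem}\label{step}
Let $\tau<n$ be a $k_i$-stopping time such that $(\tau-c_i)/\sqrt n$ is bounded below by a constant and converges in law under $\PP_\sg$. Let $\xi$ be the interface \eqref{xi} at level $k_{i+1}$. Then $v_{i+1}\ge v_i$, and
\[
\big(s_i(\tau),s_{i+1}(\xi)\big)\Longrightarrow(S,S+G_i),
\]
where $G_i\sim N(0,v_{i+1}-v_i)$ is independent of $S$. Moreover there is $\eta>0$ such that, for every $K$ and large $n$,
\begin{equation}\label{tail}
\PP_\sg(\xi\le c_{i+1}-r)\le C_Ke^{-Kr/\sqrt n},\qquad\sqrt n\le r\le\eta n .
\end{equation}
\end{lem}

\begin{proof}
Write $\bar c=c_{i+1}$ and $\bar p=p_{i+1}$. Choose $\eta$ so that $p(\cdot,\ka_{i+1})$ is within a factor $2$ of $\bar p$ on a $5\eta$-neighbourhood of $\chi(\ka_{i+1},u)$ contained in $J_{i+1}$. Put $y_*=\bar c-\eta n$. Since $c_i\ge\bar c$, we have $\tau\ge y_*$ for large $n$.

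\emph{The tail bound.} By monotonicity of $\xi$ we may assume that $\tau$ is deterministic. Using a good interval just to its left in \eqref{sandwich}, we get $\EE M_{k_i}(\tau)\le C_t\mathcal N_{i+1}\PP(L\le\sg n)$. Choose a good $y\in[\bar c-r,\bar c-r/2]$. By \eqref{stop}, the monotonicity of $M$ in its index, and the reverse form of \eqref{sandwich},
\[
\EE_\sg[\D_{I_y};\ \xi\le\bar c-r]\le C_t\mathcal N_{i+1}.
\]
By \eqref{good} and \eqref{meso}, $\mu(y)\ge\log\mathcal N_{i+1}+t\bar pr/(5\sqrt n)-C_t$. Apply \eqref{conc} with $s=t\bar pr/(10\sqrt n)$. It gives $\PP_\sg(\xi\le\bar c-r)\le C_te^{-s}$. As $t$ is arbitrary, \eqref{tail} follows.

\emph{The Laplace transform.} Write $S_n=s_i(\tau)$ and $S_n'=s_{i+1}(\xi)$. Use \eqref{stop} with the weight $f(S_n)$, where $f\ge0$ is continuous with compact support, and divide by $\PP(L\le\sg n)$.

Split the range of $\tau$ into cells of length $\ep\sqrt n$. On each cell, apply both forms of \eqref{sandwich} with good intervals just outside it. Letting $n\to\infty$ and then $\ep\to0$, we see from \eqref{conc} and \eqref{good} that the left side of \eqref{stop} is
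\[
\mathcal N_i\big(\EE_\sg[f(S_n)e^{tS_n}]+o(1)\big).
\]
We divide the right side into four parts, with $R$ large.
\begin{enumerate}
\item By the same argument, the event $|\xi-\bar c|\le R\sqrt n$ contributes
\[
\mathcal N_{i+1}\big(\EE_\sg[f(S_n)e^{tS_n'};|\xi-\bar c|\le R\sqrt n]+o(1)\big).
\]
\item The event $\xi>\bar c+R\sqrt n$ contributes at most $C\mathcal N_{i+1}e^{-t\bar pR/2}$.
\item For $y_*\vee(\bar c-2r)\le\xi<\bar c-r$, use \eqref{sandwich} with a good $y\in[\bar c-4r,\bar c-3r]$. By the Cauchy--Schwarz inequality and \eqref{tail}, the contribution is at most $C\mathcal N_{i+1}e^{(9t\bar p-K/2)r/\sqrt n}$. For large $K$, the sum over $r=2^jR\sqrt n\le\eta n$ is at most $C\mathcal N_{i+1}e^{-R}$.
\item The event $\xi<y_*$ depends only on increments on $[y_*,n]$. By Lemma \ref{crude} it contributes at most $Ce^{C\sqrt n}\PP_\sg(\xi<y_*)+Ce^{-n^2}$, which tends to $0$ by \eqref{tail}.
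\end{enumerate}

By \eqref{tail}, $(S_n,S_n')$ is tight in $\mathbb R\times[-\infty,\infty)$ and $e^{tS_n'}$ is uniformly integrable. Letting $R\to\infty$, every limit point satisfies
\[
\EE[f(S)e^{tS'}]=e^{t^2(v_{i+1}-v_i)/2}\,\EE[f(S)e^{tS}]
\]
for rational $t>0$. Letting $t\downarrow0$ shows that $S'$ is finite. Given $S$, the Laplace transform of $S'-S$ on $t>0$ is thus $e^{t^2(v_{i+1}-v_i)/2}$. It must be log-convex, so $v_{i+1}\ge v_i$, and it determines the law.
\end{proof}

\subsection{From the interface to the geodesic}

We first find the conditional law of $X_k$ given $\F_k$, for $k=k_i$. Put $\varrho=m_n\EE_\sg[\Theta\mid\F_k]$. By \eqref{ibp} and \eqref{GC}, in every $L^j$ with $j<\infty$,
\begin{equation}\label{quench0}
\EE_\sg[\phi_I(X_k)\mid\F_k]=\varrho\,q_I/m_n+O\big((n\delta)^{-1/2}\big).
\end{equation}
For $I=[0,\ep n]$ with small $\ep$, Step 3 of Section \ref{s3} gives $q_I/m_n\to1$. Hence $(\varrho-1)_+\to0$ in $L^2$. Since $\varrho\ge0$ and $\EE_\sg\varrho=1$, we have $\varrho\to1$ in $L^2$.

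Next use \eqref{quench0} on a grid of intervals of length $\delta_n$, with large $j$, together with \eqref{qI} and \eqref{meso}. By monotonicity in $y$,
\begin{equation}\label{quench}
\EE_\sg\sup_{y\in nJ_i}\big|\PP_\sg(X_k>y\mid\F_k)-\varrho\,Q_k(y)/m_n\big|=o(n^{-1/2}).
\end{equation}

Let $\ep_n=\sqrt n/m_n$. Fix real numbers $a_1,\dots,a_l$, and put $y_i=F_{k_i}^{-1}(u-a_i\ep_n)$, so that $s_i(y_i)=a_i$. Define $\tau_1=y_1$ and $\tau_{i+1}=\xi^{(i)}\vee y_{i+1}$, where $\xi^{(i)}$ is the interface started from $\tau_i$ at level $k_i$ and stopped at level $k_{i+1}$. By Proposition \ref{mart}(a),
\[
P_i:=\PP_\sg(X_{k_j}>y_j\text{ for }j\le i)=\PP_\sg(X_{k_i}>\tau_i)=\PP_\sg(X_{k_{i+1}}>\xi^{(i)}).
\]
Lemma \ref{step} applies inductively. It gives $s_i(\tau_i)\Rightarrow T_i$, where $T_1=a_1$ and $T_{i+1}=(T_i+G_i)\wedge a_{i+1}$ with independent $G_i$.

The point $\xi^{(i)}$ is $\F_{k_{i+1}}$-measurable. So \eqref{quench} and \eqref{tail} give
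\[
\frac{P_i-P_{i+1}}{\ep_n}=\frac{\PP_\sg(\xi^{(i)}<X_{k_{i+1}}\le y_{i+1})}{\ep_n}\to\EE(T_i+G_i-a_{i+1})_+=\EE T_i-\EE T_{i+1}.
\]
We have $P_1=1-u+a_1\ep_n$ and $T_l=\min_i(a_i+G_i+\dots+G_{l-1})$. With $\Gamma_i=-(G_1+\dots+G_{i-1})$, it follows that for almost every $u\in\mathcal U$,
\begin{equation}\label{cdf}
\frac{P_l-(1-u)}{\ep_n}\to\EE\min_i(a_i+\Gamma_i).
\end{equation}

Put $U^{(i)}=F_{k_i}(X_{k_i})$ and $\Gamma_i^n=(U^{(i)}-U^{(1)})/\ep_n$. Then
\[
P_l=\PP_\sg\big(U^{(1)}+\ep_n\min_i(a_i+\Gamma^n_i)>u\big).
\]
Subtract \eqref{cdf} with $a_1=0$ from \eqref{cdf} with $a_1=s>0$. The difference of the left sides lies in $[0,s]$, so we may integrate it against a continuous function $f(u)\ge0$ supported in $\mathcal U$. By Fubini's theorem we obtain
\[
\int_0^s\EE_\sg\big[f(U^{(1)});\ \Gamma_i^n>r-a_i\text{ for }i\ge2\big]dr
\to\int_0^s\!\int f(u)\,\PP(\Gamma_i>r-a_i\text{ for }i\ge2)\,du\,dr .
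\]
The integrands are monotone in $r$, and $s,a_2,\dots,a_l,f,\mathcal U$ are arbitrary. Hence $(U^{(1)},(\Gamma_i^n))\Rightarrow(U,(\Gamma_i))$. Given $U$, the increments $\Gamma_{i+1}-\Gamma_i$ are independent centred Gaussians with variances $v^*(\ka_{i+1},U)-v^*(\ka_i,U)$.

Let $i_0$ be the new index of the base level. By \eqref{meso},
\[
\frac{X_{k_i}-F_{k_i}^{-1}(U^{(i_0)})}{\sqrt n}-\frac{\Gamma_i^n-\Gamma_{i_0}^n}{p^*(\ka_i,U^{(i_0)})}\to0
\]
in probability. This proves \eqref{CLT}.

It remains to prove nondegeneracy. By Lemma \ref{step}, for almost every $u$ the function $v^*(\cdot,u)$ is nonincreasing on a countable dense set containing $\ka$ and $\ka'$. For almost every $u$ we also have $p^*(\ka,u)>0$, and then $v^*(\cdot,u)$ is strictly decreasing near $\ka$ by \eqref{flow}. Hence $v^*(\ka,u)>v^*(\ka',u)$. \qed

\end{document}
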